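# Sharp Limits on Learning the Integration Constants of a Stationary Gaussian Differential Ensemble from Its Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process differential ensemble models an observed anchor curve jointly with its derivatives and its $r$ repeated integrals. Jensen and Hoffmann (2026) show that anchor data do not inform independent integration constants, and they develop an extension in which the constants depend on the anchor. We determine how much this extension can deliver when the whole ensemble is stationary. The window and hyperparameters are fixed, the noise is Gaussian, and the top integral level has a spectral density that is continuous and positive at zero. For well-spread designs, either no linear combination of the constants is learned or all of them are. In the second case the posterior covariance has a universal form: asymptotically, it is that of polynomial regression in white noise on an interval of half-length $T(n)$. We find $T(n)$, with exact leading constants, for three families of top-level kernels. Its order is $\log\log n$ for exponentially decaying spectra, $(\log n/\log\log n)^{1/2}$ for the squared exponential kernel, and $\log n/\log\log n$ for the sinc kernel. The last rate cannot be improved. Among all designs and all stationary ensembles with a given spectral floor around zero, the sinc kernel asymptotically minimizes the entire posterior covariance matrix of the constants.

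## 1 Introduction

Many experiments measure a rate when the scientific question concerns an accumulated quantity. An accelerometer, for example, is used to study velocity and position. Jensen and Hoffmann (2026) treat such problems through a Gaussian differential ensemble $(f_{-r},\dots,f_r)$, in which each level is the derivative of the next and the likelihood involves only the anchor $f_0$. The integral levels require the constants $\kappa_p=f_p(t_0)$, $p=1,\dots,r$. When these are independent of the anchor, their posterior equals their prior. In the sensitivity study of that paper, they then account for more than 98% of the posterior variance of the integral levels.

The same paper allows the constants to be correlated with the anchor, but does not quantify what anchor data can then reveal. Without a restriction on the coupling, the question has a trivial answer. A prior that declares $\kappa_1$ to be the average of $f_0$ over the window lets it be learned at the parametric rate. Such a prior is tied to the window. The natural coupling that singles out no time point makes the whole ensemble stationary. It arises whenever one places a stationary prior on $f_r$ and differentiates, as is usual in regression with derivative observations (Solak et al., 2002).

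This paper settles the question for stationary ensembles whose top level $f_r$ has a spectral density that is continuous and positive at zero. Kernel names below always refer to $f_r$, and the window, the hyperparameters and the positive noise variance are fixed. There are three contributions.

1. We prove a dichotomy and a universal limit law. For well-spread designs, either the posterior covariance of the constants stays uniformly positive definite, or it tends to zero in a form governed by one scalar horizon $T(n)$. No regularity is required of the spectrum away from zero, beyond one moment condition.
2. We compute the horizon, with its leading constant, for exponentially decaying spectra and for the squared exponential and sinc kernels. In these examples anchor data alone identify every constant. Under Matérn kernels they identify none.
3. We prove a lower bound valid for every design. The posterior variance of $\kappa_p$ is at least of order $(\log\log n/\log n)^{2(r-p)+1}$. For a given spectral floor around zero, the bound holds at the level of matrices and its constant is attained.

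### 1.1 Related work

Recent theory around this model concerns its finite-rank implementation, including kernel error bounds (Zhu and Li, 2026) and convergence of shape-constrained posteriors (Jensen, 2026). Our results concern the exact posterior that those approximations target.

Whether the constants can be learned depends on whether polynomials belong to the reproducing kernel Hilbert space on the window. For the squared exponential kernel they do not (Steinwart and Christmann, 2008, Corollary 4.44; Minh, 2010). For Matérn kernels they do, and polynomial trends cannot be estimated consistently (Wang, Tuo and Wu, 2020). The closest work is Dette and Zhigljavsky (2021); see also Xu and Stein (2017). They relate the exclusion of polynomials to determinacy of the spectral moment problem. They also compute the variance of the best estimator of a location parameter from finitely many exact derivatives at one point, with rates for particular kernels. Qualitative identification in our examples is therefore to be expected, and the dichotomy is akin to the classical alternative of Krein (see Dym and McKean, 1976). To our knowledge, the joint limit law under noisy sampling, its exact rates in $n$, and the sharp bound over kernels and designs are new.

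The limiting matrix is familiar from polynomial regression with stationary errors on a long interval (Grenander and Rosenblatt, 1957). Here it appears although the observed interval does not grow. The cause is a sine kernel limit, analogous to bulk universality for orthogonal polynomials. Eichinger, Lukić and Simanek (2021) prove bulk universality under a purely local condition, for a fixed measure and growing spaces. In our problem the space is fixed and the measure varies with $n$. We give a direct proof, borrowing their choice of scale and the normal-family strategy of Lubinsky (2008). The horizon calculations use two devices from stable analytic continuation: truncation at a noise-dependent degree (Demanet and Townsend, 2019; Batenkov, Demanet and Mhaskar, 2019) and harmonic measure in a strip (Trefethen, 2020).

Section 2 states the model and results. Section 3 works out the kinematic case, and Section 4 discusses scope. All proofs are in the Supplementary Material.

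## 2 Methods

**Notation.** The window is $I=[t_0,t_1]$, with half-width $W$, and the order $r\ge1$ is fixed. We write $D$ for differentiation and $\mathcal P$ for the real polynomials of degree less than $r$. The Sobolev norm $\|v\|_r$ on $H^r(I)$ is the smallest value of $\{(2\pi)^{-1}\int|\hat w|^2(1+\omega^2)^r\,d\omega\}^{1/2}$ over extensions $w$ of $v$ to $\mathbb R$. For positive definite matrices, $A_n\sim B_n$ means $(1-o(1))B_n\preceq A_n\preceq(1+o(1))B_n$.

### 2.1 Stationary differential ensembles

**Assumption 1** (Stationary ensemble). The top level $f_r$ is a real centered Gaussian process with
$$\operatorname{Cov}(f_r(t),f_r(t'))=\int e^{i\omega(t-t')}\,\mu(d\omega),\qquad \int\omega^{2r+2}\,\mu(d\omega)<\infty .$$
The other levels are its mean-square derivatives, $f_p=D^{r-p}f_r$, and $\kappa_p=f_p(t_0)$ for $p=1,\dots,r$.

This is the dependent extension of Jensen and Hoffmann with cross-covariances $\gamma_p(t)=\operatorname{Cov}(f_0(t),f_p(t_0))$. The anchor has spectral measure $\omega^{2r}\mu(d\omega)$. The moment condition asks only that $f_{-1}$ exist, so it follows from their mean-square regularity assumption. Write $S(\omega)\,d\omega/(2\pi)$ for the absolutely continuous part of $\mu$.

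**Assumption 2** (Low frequencies). The measure $\mu$ is absolutely continuous near zero, and $S$ is continuous at zero with $S(0)>0$.

Any integrable covariance function with positive integral satisfies Assumption 2. The data are
$$Y_i=f_0(x_i)+\epsilon_i,\qquad x_i\in I,\quad i=1,\dots,n,$$
where the errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the ensemble. We study $\Sigma_n=\operatorname{Cov}(\boldsymbol\kappa\mid Y)$, which depends on the design but not on the responses.

**Definition 1** (Regular designs). A sequence of designs is regular if, for some $c>0$ and all large $n$, the window can be partitioned into intervals of equal length $\delta_n$, with $n\delta_n^2\to0$, each containing between $cn\delta_n$ and $n\delta_n/c$ design points.

Equispaced designs are regular. So, almost surely, are independent draws from a density bounded above and away from zero. In both cases one may take $\delta_n$ of order $n^{-2/3}$.

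### 2.2 A universal law for the constants

For $k\in\mathbb R^r$ and $T>0$, define a polynomial $P_k$ and a positive definite matrix $V(T)$ by
$$P_k(t)=\sum_{p=1}^r k_p\frac{(t-t_0)^{r-p}}{(r-p)!},\qquad k^\top V(T)^{-1}k=\int_{t_0-T}^{t_0+T}P_k(t)^2\,dt .$$
Thus $V(T)$ is the covariance of the least squares estimator of $k$ when $P_k$ is observed in unit white noise on $[t_0-T,t_0+T]$. By scaling, $V(T)_{pp}=V(1)_{pp}\,T^{-2(r-p)-1}$.

Let $\mathbb H$ be the reproducing kernel Hilbert space of $f_r$ on $\mathbb R$, with norm $\|\cdot\|$. For $N>0$, define the *horizon*
$$T(N)=\frac{S(0)}2\,\min_{u\in\mathbb H}\bigl\{\|u\|^2+N\|1-u\|_r^2\bigr\}.$$
It involves neither the design nor the noise variance.

**Theorem 1** (Dichotomy and limit law). *Let Assumptions 1 and 2 hold.*

*(i) If some element of $\mathbb H$ equals one on $I$, then $T$ is bounded, and there is $c>0$ such that $\Sigma_n\succeq c\,\mathrm{Id}$ for every $n$ and every design.*

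*(ii) Otherwise $T(N)\to\infty$, and $T(cN)/T(N)\to1$ for every $c>0$. For every regular sequence of designs,*
$$\Sigma_n\sim S(0)\,V(T(n)).$$

*The proof is in Section S.3.*

In case (ii), the kernel affects the leading term only through the two numbers $S(0)$ and $T(n)$. The limiting posterior correlations among the constants depend on $r$ alone. The noise variance and the choice of regular design have no first-order effect.

### 2.3 Exact horizons

The next result identifies the horizon for the main covariance families.

**Theorem 2** (Horizons). *Let Assumptions 1 and 2 hold.*

*(a) If $\int\log^+\{1/S(\omega)\}(1+\omega^2)^{-1}d\omega<\infty$, then $T$ is bounded.*

*(b) If $\mu$ is absolutely continuous, $S$ is positive and continuous, and $\log S(\omega)\sim-a|\omega|$ as $|\omega|\to\infty$ for some $a>0$, then*
$$T(n)\sim\frac a\pi\log\log n .$$

*(c) For the squared exponential kernel $\alpha^2\exp\{-t^2/(2\rho^2)\}$,*
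$$T(n)\sim\rho\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/2}.$$

*(d) For the sinc kernel $\alpha^2\sin(bt)/(bt)$,*
$$T(n)\sim\frac{\log n}{2b\log\log n}.$$

*The proof is in Section S.4.*

Part (a) covers all Matérn kernels allowed by Assumption 1. Part (b) covers the rational quadratic kernels $\alpha^2(1+t^2/a^2)^{-q}$ with $q>1/2$. In (b)–(d), even the length of the window is absent from the leading term.

### 2.4 A sharp lower bound

The horizons above grow faster as the spectrum becomes lighter. The final result shows where this improvement ends.

**Theorem 3** (Optimality over kernels and designs). *Fix $s_0,b>0$. There is a sequence $\eta_n\to0$, depending only on $s_0,b,r,W$ and $\sigma$, with the following property. For every ensemble satisfying Assumption 1 with $S\ge s_0$ on $[-b,b]$, and every design of $n\ge3$ points in $I$,*
$$\Sigma_n\succeq(1-\eta_n)\,s_0\,V\!\Bigl(\frac{\log n}{2b\log\log n}\Bigr).$$
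*The two sides are asymptotically equivalent when $\mu(d\omega)=s_0\mathbf 1_{[-b,b]}(\omega)\,d\omega/(2\pi)$ and the designs are regular.*

*The proof is in Section S.5.*

Assumption 2 always supplies some $s_0$ and $b$. Under Assumptions 1 and 2, there is therefore $c>0$ such that, for large $n$ and every design,
$$\operatorname{Var}(\kappa_p\mid Y)\ge c\Bigl(\frac{\log\log n}{\log n}\Bigr)^{2(r-p)+1}.\tag{1}$$

Integrating over hyperparameters does not remove this barrier. A hyperprior on such models gives positive mass to a set on which $s_0$, $b$ and a lower bound for $\sigma$ can be chosen in common. Since $\Sigma_n$ increases with $\sigma$, the law of total variance gives (1), with a smaller $c$, for the Bayes risk of the hierarchical model.

## 3 Application: velocity and position from acceleration

Take $r=2$, so that $f_0$ is acceleration, $\kappa_1$ is initial velocity and $\kappa_2$ is initial position. Then $V(T)=\operatorname{diag}\{3/(2T^3),\,1/(2T)\}$. Eliminating the horizon in Theorem 1(ii) gives
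$$\operatorname{Var}(\kappa_1\mid Y)\sim\frac{12}{S(0)^2}\operatorname{Var}(\kappa_2\mid Y)^3$$
for every kernel covered by that case. Table 1 lists the individual variances.

**Table 1.** Leading terms of the posterior variances for regular designs, with $\ell_n=\log n/\log\log n$.

| Kernel of position | Initial position | Initial velocity |
|---|---|---|
| Matérn, smoothness above 3 | bounded away from 0 | bounded away from 0 |
| $\alpha^2/(1+t^2/a^2)$ | $\frac12\pi^2\alpha^2(\log\log n)^{-1}$ | $\frac32\pi^4\alpha^2a^{-2}(\log\log n)^{-3}$ |
| Squared exponential | $\sqrt{\pi/2}\,\alpha^2\ell_n^{-1/2}$ | $3\sqrt{\pi/2}\,\alpha^2\rho^{-2}\ell_n^{-3/2}$ |
| Sinc | $\pi\alpha^2\ell_n^{-1}$ | $12\pi\alpha^2b^2\ell_n^{-3}$ |

Even in the optimal last row, halving the variance of the initial position asymptotically requires squaring the sample size.

## 4 Discussion

Stationary dependence can overturn the non-identification of integration constants, but under Assumption 2 only at logarithmic rates. By comparison, $m$ direct noisy measurements of $\kappa_r$ reduce its variance to $O(1/m)$. Thus $n$ anchor observations are worth at most $O(\log n/\log\log n)$ direct measurements of that constant. This gives quantitative support to the emphasis that Jensen and Hoffmann place on external boundary information.

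What is learned rests entirely on the prior. Adding $P_k$ to the top level changes the constants by $k$ and leaves the data unchanged. Suppose that the truth is a prior draw shifted in this way, with $k_p\ne0$. In the setting of Theorem 1(ii), the central credible interval for $\kappa_p$ shrinks around the unshifted value, and its coverage tends to zero.

Several restrictions matter. Some low-frequency condition is necessary, since for a random sinusoid of known frequency the constants have posterior variance $O(1/n)$ under regular designs. Stationarity of the ensemble also forces the anchor spectrum to vanish at zero. The results therefore do not cover an anchor that itself has a squared exponential or Matérn kernel, because such a process has no stationary antiderivative. Finally, the equivalents are asymptotic, and we make no claim about their accuracy at moderate $n$.

## References

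Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35, 015011.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 297–331.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

Eichinger, B., Lukić, M. and Simanek, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

Grenander, U. and Rosenblatt, M. (1957). *Statistical Analysis of Stationary Time Series*. Wiley.

Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

Jensen, A. K. and Hoffmann, A. G. (2026). Gaussian process differential ensembles for joint inference on curves, derivatives, and integrals. arXiv:2606.23036.

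Lubinsky, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. *Journal d'Analyse Mathématique* 106, 373–394.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation* 32, 307–338.

Rosenblum, M. and Rovnyak, J. (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.

Solak, E., Murray-Smith, R., Leithead, W. E., Leith, D. J. and Rasmussen, C. E. (2002). Derivative observations in Gaussian process models of dynamic systems. *Advances in Neural Information Processing Systems* 15.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 901–915.

Wang, W., Tuo, R. and Wu, C. F. J. (2020). On prediction properties of kriging: uniform error bounds and robustness. *Journal of the American Statistical Association* 115, 920–930.

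Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification* 5, 138–175.

Zhu, H. and Li, C. (2026). Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.

## S Supplementary Material

By stationarity we take $I=[-W,W]$. Write $s=S(0)$. Positive constants $c,C$ may change between occurrences, but never depend on $n$ or $N$. Elements of $\mathbb H$ have the form
$$u(t)=\int e^{i\omega t}\varphi(\omega)\,\mu(d\omega),\qquad\|u\|=\|\varphi\|_{L^2(\mu)} .$$
Hence $\|u^{(j)}\|_\infty\le M_j\|u\|$ whenever $M_j^2=\int\omega^{2j}d\mu$ is finite.

### S.1 Reduction to an extremal problem

Let $Au=(u^{(r-p)}(t_0))_{p=1}^r$, so that $AP_k=k$.

**Lemma S1** (Posterior precision). *If Assumption 1 holds and $\mu$ has infinite support, then*
$$k^\top\Sigma_n^{-1}k=\min\Bigl\{\|u\|^2+\sigma^{-2}\sum_iu^{(r)}(x_i)^2:\ u\in\mathbb H,\ Au=k\Bigr\}.$$

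*Proof.* Put $Bu=(u^{(r)}(x_i))_i$. Gaussian conditioning gives
$$\Sigma_n=A\{\mathrm{Id}-B^*(BB^*+\sigma^2)^{-1}B\}A^*=A(\mathrm{Id}+\sigma^{-2}B^*B)^{-1}A^* .$$
The map $A:\mathbb H\to\mathbb R^r$ is onto, because no nonzero polynomial vanishes $\mu$-almost everywhere. The claim is now the formula for the minimum of a positive quadratic form under linear constraints. ∎

From here on Assumptions 1 and 2 hold. For $P\in\mathcal P$, define the quadratic forms
$$J_N(P)=\min_{u\in\mathbb H}\{\|u\|^2+N\|P-u\|_r^2\},\qquad \bar J_N(P)=\min_{Au=AP}\{\|u\|^2+N\|u^{(r)}\|_{L^2(I)}^2\}.$$
In particular, $J_N(1)=2T(N)/s$.

**Lemma S2** (Removing the design). *For $N\ge1$, we have $J_{N/C}\le\bar J_N\le(1+N^{-1})J_{CN}$. For regular designs, uniformly in $k$,*
$$(1-o(1))J_{n/C}(P_k)\le k^\top\Sigma_n^{-1}k\le(1+o(1))J_{Cn}(P_k).$$

*Proof.* If $Au=AP$, then $u-P$ is the $r$-fold integral of $u^{(r)}$ from $t_0$. Thus $\|P-u\|_r\le C\|u^{(r)}\|_{L^2(I)}$, which gives the first inequality.

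For arbitrary $u\in\mathbb H$, apply a fixed linear right inverse of $A$ to $A(P-u)$ and call the result $v$. Then $A(u+v)=AP$. By Sobolev embedding, both $\|v\|$ and $\|(u+v)^{(r)}\|_{L^2(I)}$ are at most $C\|P-u\|_r$. The second inequality follows from $\|u+v\|^2\le(1+N^{-1})\|u\|^2+(1+N)\|v\|^2$.

Now let $w=u^{(r)}$. For $x,t$ in the same cell $\Delta$ of Definition 1, we have $w(x)^2\le2w(t)^2+2\delta_n\int_\Delta w'^2$. Average one variable over the cell and the other over its design points, in both orders. Summing over cells gives
$$\sum_iw(x_i)^2\le Cn\int_Iw^2+Cn\delta_n^2\int_Iw'^2,\qquad n\int_Iw^2\le C\sum_iw(x_i)^2+Cn\delta_n^2\int_Iw'^2 .$$
The last term in each bound is $o(1)\|u\|^2$, since $M_{r+1}<\infty$. Combine these bounds with Lemma S1 and the first assertion. ∎

Define the finite measures
$$\nu(d\omega)=\frac{d\omega}{2\pi(1+\omega^2)^r},\qquad\mu_N=\mu+N^{-1}\nu .$$
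Let $\mathcal E$ be the space of entire functions of exponential type at most $W$ that belong to $L^2(\nu)$. It contains the constants.

**Lemma S3** (Duality). *The space $\mathcal E$ is a Hilbert space under the norm of $L^2(\mu_N)$, and*
$$J_N(P)=\sup_{0\ne h\in\mathcal E}\frac{|P(-iD)h(0)|^2}{\int|h|^2\,d\mu_N}.$$

*Proof.* Complexifying the spaces does not change $J_N(P)$. To a bounded functional $\ell$ on $H^r(I)$, associate $h(z)=\ell(e^{iz\,\cdot})$. The squared norm of $\ell$ is $\int|h|^2d\nu$, so $h\in\mathcal E$.

Conversely, any $h\in\mathcal E$ is a polynomial of degree less than $r$ plus $z^rh_1(z)$, where $h_1\in L^2(\mathbb R)$ has type at most $W$. By the Paley–Wiener theorem, $h$ comes from a functional $v\mapsto\sum_{j<r}c_jv^{(j)}(0)+\int_I\psi v^{(r)}$ with $\psi\in L^2(I)$. Thus $\mathcal E$ is the dual of $H^r(I)$.

On $\mathbb H$, the functional $\ell$ has squared norm $\int|h|^2d\mu$. Restriction from $\mathbb H$ to $H^r(I)$ is bounded, so the norms of $L^2(\mu_N)$ and $L^2(\nu)$ are equivalent on $\mathcal E$. Finally, $J_N^{1/2}$ is the quotient norm induced by $(u,v)\mapsto u|_I+v$ from $(\|u\|^2+N\|v\|_r^2)^{1/2}$. Its squared dual norm is $\int|h|^2d\mu_N$, and $\ell(P)=P(-iD)h(0)$. ∎

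### S.2 The sine kernel limit

We use the following classical facts (Rosenblum and Rovnyak, 1994, Chapters 5 and 6). An analytic function in the upper half-plane has *bounded type* if it is a quotient of bounded analytic functions. This class contains the polynomials, the Hardy space $H^2$ and the functions with nonnegative imaginary part. It is closed under sums, products and analytic quotients.

- The *mean type* $\limsup_{y\to\infty}y^{-1}\log|\Phi(iy)|$ of a nonzero function of bounded type is finite, and it is additive under products.
- An entire function of bounded type in both half-planes has exponential type equal to the larger of its two mean types (Krein's theorem).
- For nonzero $\psi\in L^2(0,\infty)$, the mean type of $\int_0^\infty\psi(t)e^{izt}dt$ is $-\inf\operatorname{supp}\psi$.

Let $g=g_N$ minimize $\int|h|^2d\mu_N$ over $h\in\mathcal E$ with $h(0)=1$. Write $T=T(N)$, which is positive and nondecreasing in $N$. By Lemma S3 the minimum is $\lambda_N=s/(2T)$.

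**Proposition S4.** *If $T$ is bounded, then $J_N(P)$ is bounded for every $P\in\mathcal P$. If $T\to\infty$, then:*

1. *$g_N(z/T)\to\sin z/z$ locally uniformly;*
2. *$J_N(P)=(1+o(1))\,s^{-1}\int_{-T}^TP^2$, uniformly in $P\in\mathcal P$;*
3. *$T(cN)/T(N)\to1$ for every $c>0$.*

*Proof.* By uniqueness, $g$ is even and real on $\mathbb R$. Minimality gives
$$\int hg\,d\mu_N=\lambda_Nh(0),\qquad h\in\mathcal E.\tag{S1}$$
All zeros of $g$ are real. Indeed, for a nonreal zero $w$, the function $h(z)=z^2g(z)/\{(z-w)(z-\bar w)\}$ would make the left side of (S1) positive and the right side zero.

Hadamard's theorem now gives $g(z)=\prod_j(1-z^2/\omega_j^2)$, a possibly empty product over the positive zeros. With $\tau^2=\sum_j\omega_j^{-2}$,
$$|g(z)|\le e^{\tau^2|z|^2},\qquad g''(0)=-2\tau^2,\qquad g(x)\ge1-\tau^2x^2\ \text{ for real $x$ with }\tau|x|\le1.\tag{S2}$$

For a scale $U>0$, put $G(z)=g(z/U)$, and write $H(z)=h(z/U)$ for a general $h\in\mathcal E$. Let $\tilde\mu$ be $2\pi U/s$ times the image of $\mu_N$ under $\omega\mapsto U\omega$. By (S1),
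$$\Lambda:=\int G^2d\tilde\mu=\int G\,d\tilde\mu=\pi U/T .$$
Near zero, $\mu_N$ has a bounded density, and its total mass is bounded. Hence, if $N,U\to\infty$, Assumption 2 gives for each $X>0$
$$\frac{d\tilde\mu}{dx}\to1\ \text{ uniformly on }[-X,X],\qquad\int_{|x|>X}x^{-2}d\tilde\mu\le\frac CX+O(U^{-1}).\tag{S3}$$

For nonreal $z$, the function $x\mapsto x\{H(x)-H(z)\}/(x-z)$ is a rescaled element of $\mathcal E$ that vanishes at zero. So (S1) yields
$$H(z)Q(z)=\int\frac{xG(x)H(x)}{x-z}\,d\tilde\mu,\qquad Q(z):=\Lambda+z\int\frac{G(x)}{x-z}\,d\tilde\mu.\tag{S4}$$
Taking $H=G$ gives
$$G(z)Q(z)=R(z):=\int\frac{xG(x)^2}{x-z}\,d\tilde\mu=\Lambda+z\int\frac{G(x)^2}{x-z}\,d\tilde\mu.\tag{S5}$$

*Step 1: $\tau=O(T)$.* Suppose that $\tau/T\to\infty$ along a sequence $N\to\infty$. Take $U=\tau$, so that $U,\Lambda\to\infty$, and fix a nonreal $z$. By Cauchy–Schwarz and (S3), the integral defining $Q$ is $O(\Lambda^{1/2})$. Thus $Q(z)/\Lambda\to1$.

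In the last integral of (S5), the range $|x|\le X$ contributes $O(1)$ by (S2). For $X>|z|$, the rest contributes at most $\Lambda/(X-|z|)$. Thus $R(z)/\Lambda\to1$, and so $G(z)\to1$. Since $|G(z)|\le e^{|z|^2}$, Vitali's theorem gives $G''(0)\to0$. This contradicts $G''(0)=-2$.

From now on take $U=T$, so that $\Lambda=\pi$, and let $N$ be large. By Step 1 and (S2), $|G(z)|\le e^{C|z|^2}$. Also, $G\ge1/2$ and $d\tilde\mu/dx\ge1/2$ on a fixed neighborhood of zero, whether or not $T$ is bounded.

*Step 2: compactness.* Let $\int|H|^2d\tilde\mu\le1$ and write $y=\operatorname{Im}z$. For real $x$ we have $|x/(x-z)|\le|z|/|y|$, so (S4) gives
$$|H(z)Q(z)|\le\sqrt\pi\,|z|/|y|.\tag{S6}$$
On the circle $|z|=X$,
$$|zR(z)|\ge|\operatorname{Im}\{zR(z)\}|=|y|\int\frac{x^2G(x)^2}{|x-z|^2}\,d\tilde\mu\ge c_X|y| .$$
Multiplying (S6) by $|G(z)/R(z)|$ gives $|H(z)|\le C_X/y^2$ on that circle. There we also have $|z^2-X^2|=2X|y|$. The maximum principle, applied to $(z^2-X^2)^2H(z)$, therefore bounds $H$ on $|z|\le X/2$, uniformly in $H$ and $N$.

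After rescaling, Lemma S3 reads
$$J_N\bigl(P(\cdot/T)\bigr)=\frac{2\pi T}s\,\sup_H\frac{|P(-iD)H(0)|^2}{\int|H|^2d\tilde\mu}.\tag{S7}$$
Cauchy's estimates now give $J_N(t^j)\le CT^{2j+1}$ for $j<r$. This proves the assertion for bounded $T$. Assume henceforth that $T\to\infty$.

*Step 3: the limit of $G$.* Let $G_0$ be a locally uniform subsequential limit. It is even and real on $\mathbb R$, with $G_0(0)=1$ and $\int G_0^2\,dx\le\pi$. By (S3) and Cauchy–Schwarz, the tails of $\int G(x)(x-z)^{-1}d\tilde\mu$ and $\int G(x)^2(x-z)^{-1}d\tilde\mu$ are uniformly small. Passing to the limit in (S5) gives $G_0Q_0=R_0$, where
$$Q_0(z)=\pi+z\int\frac{G_0(x)}{x-z}\,dx,\qquad R_0(z)=\pi+z\int\frac{G_0(x)^2}{x-z}\,dx .$$
Both functions have bounded type in the upper half-plane. For $y\ge1$,
$$\pi\ge R_0(iy)=\pi-\int\frac{y^2G_0(x)^2}{x^2+y^2}\,dx\ge\int\frac{x^2G_0(x)^2}{x^2+y^2}\,dx\ge\frac c{y^2}.$$
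Hence $R_0$ has mean type zero and $Q_0\not\equiv0$. It follows that $G_0$ has bounded type in the upper half-plane, and by symmetry in the lower one. By Krein's theorem it has a finite exponential type $\beta$, equal to its mean type. By additivity, $Q_0$ has mean type $-\beta$.

The Paley–Wiener theorem gives $G_0(z)=\int_{-\beta}^\beta\psi(t)e^{izt}dt$ with $\psi\in L^2$ even. In the upper half-plane, $Q_0(z)=\pi+2\pi iz\int_0^\beta\psi(t)e^{izt}dt$. Therefore
$$\int_0^\beta\bigl\{\tfrac12-\psi(t)\bigr\}e^{-yt}dt=\frac{Q_0(iy)}{2\pi y}-\frac{e^{-\beta y}}{2y}.$$
The right side is $O(e^{-(\beta-\varepsilon)y})$ for every $\varepsilon>0$. By the third classical fact, $\psi=1/2$ almost everywhere on $(0,\beta)$. Then $G_0(0)=1$ forces $\beta=1$.

All subsequential limits thus agree, and
$$G(z)\to\frac{\sin z}z,\qquad|Q(z)|\to\pi e^{-|\operatorname{Im}z|}\quad(z\notin\mathbb R).$$
This proves assertion 1. Since $\int(\sin x/x)^2dx=\pi=\Lambda$, no mass escapes:
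$$\lim_{X\to\infty}\limsup_{N\to\infty}\int_{|x|>X}G^2\,d\tilde\mu=0.\tag{S8}$$

*Step 4: the limit of the space.* Let $PW$ be the space of entire functions of type at most one that lie in $L^2(\mathbb R)$. By Step 2, any sequence of functions $H$ with $\int|H|^2d\tilde\mu\le1$ has a locally uniform subsequential limit $H_0$. It satisfies $\int|H_0|^2dx\le1$, and (S6) gives $|H_0(z)|\le|z|e^{|y|}/|y|$. Thus $|(z^2-X^2)H_0(z)|\le2X^2e^X$ on the circle $|z|=X$, and hence inside it. Evaluating on $|z|=X-1$ shows that $H_0$ has type at most one, so $H_0\in PW$.

Conversely, for each nonzero integer $j$, Hurwitz's theorem gives a real zero $\xi_j$ of $G$ with $\xi_j\to j\pi$. Put $\xi_0=0$. The functions $zG(z)/(z-\xi_j)$ are rescaled elements of $\mathcal E$, and they converge locally uniformly to $\sin z/(z-j\pi)$. For real $|x|\ge2|\xi_j|$ they are bounded by $2|G(x)|$. By (S3) and (S8), the $L^2(\tilde\mu)$ norm of any fixed finite combination converges to the $L^2(\mathbb R)$ norm of its limit. These limits are dense in $PW$.

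The two directions together show that the supremum in (S7) converges to
$$\sup_{0\ne H\in PW}\frac{|P(-iD)H(0)|^2}{\int|H|^2dx}=\sup_{0\ne\psi\in L^2(-1,1)}\frac{|\int\psi P|^2}{2\pi\int|\psi|^2}=\frac1{2\pi}\int_{-1}^1P^2 .$$
On a finite-dimensional space, pointwise convergence of quadratic forms to a positive definite limit implies uniform relative convergence. A change of variables gives assertion 2.

*Step 5: slow variation.* By assertion 1 and Assumption 2,
$$\lambda_N^{-1}\int_{|\omega|\le X/T}g^2d\mu\to\frac1\pi\int_{-X}^X\Bigl(\frac{\sin x}x\Bigr)^2dx .$$
The right side tends to one as $X\to\infty$, so $N^{-1}\int g^2d\nu=o(\lambda_N)$. For $c>1$ it follows that
$$\lambda_N\le\lambda_{N/c}\le\int g_N^2\,d\mu_{N/c}=(1+o(1))\lambda_N .$$
This proves assertion 3. ∎

### S.3 Proof of Theorem 1

The quantity $J_N(P)$ is bounded in $N$ exactly when $P$ agrees on $I$ with an element of $\mathbb H$. If such an element exists, use it as a competitor. Conversely, if $J_N(P)$ is bounded, the minimizers are bounded in $\mathbb H$ and converge to $P$ in $H^r(I)$. A weak subsequential limit is then such an element.

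In case (i), $T$ is therefore bounded. By Proposition S4, every $P_k$ agrees on $I$ with some $u_k\in\mathbb H$, which we may choose linearly in $k$. Then $Au_k=k$ and $u_k^{(r)}=0$ on $I$. Lemma S1 gives $k^\top\Sigma_n^{-1}k\le\|u_k\|^2\le C|k|^2$ for every design.

In case (ii), $T\to\infty$. Lemma S2 and Proposition S4 give, uniformly in $k$,
$$k^\top\Sigma_n^{-1}k=(1+o(1))\,s^{-1}\int_{-T(n)}^{T(n)}P_k^2 .$$
Since $t_0/T(n)\to0$, recentering the interval at $t_0$ changes the integral by a factor $1+o(1)$, uniformly in $k$. Inverting the matrices completes the proof. ∎

### S.4 Proof of Theorem 2

**A general upper bound.** Choose $\delta>0$ such that $S\ge s/2$ on $[-\delta,\delta]$, and put
$$L(N)=\frac1\pi\int_\delta^\infty\min\Bigl\{\log^+\frac s{S(\omega)},\,\log N\Bigr\}\frac{d\omega}{\omega^2}.$$
We claim that
$$T\to\infty\quad\Longrightarrow\quad\liminf_{N\to\infty}L(N)/T(N)\ge1.\tag{S9}$$

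Let $w=\{S+N^{-1}(1+\omega^2)^{-r}\}/s$, so that $\int g^2w\,d\omega\le\pi/T$. Fix $y\ge1$, put $\eta=y/T$, and let $\Pi(\omega)=\eta/\{\pi(\omega^2+\eta^2)\}$. By the representation in Lemma S3, $e^{iWz}g(z)/(z+i)^r$ is bounded in the upper half-plane. The Poisson inequality for its logarithm and Jensen's inequality give
$$2\log g(i\eta)\le2W\eta+\log\int g^2w\,\Pi\,d\omega+\int\log^+(1/w)\,\Pi\,d\omega .$$
The middle term is at most $-\log y\le0$, because $\Pi\le1/(\pi\eta)$.

In the last term, the range $|\omega|\le\delta$ contributes $o(1)$, by continuity of $S$ at zero. Elsewhere use $\Pi\le\eta/(\pi\omega^2)$ and
$$\log^+(1/w)\le\min\{\log^+(s/S),\log N\}+\log^+s+r\log(1+\omega^2).$$
That range contributes at most $2\eta\{L(N)+C\}$. Proposition S4 now gives $\log(\sinh y/y)\le y\liminf L/T$. Dividing by $y$ and letting $y\to\infty$ proves (S9).

**Part (a).** Here $L$ is bounded, so (S9) excludes $T\to\infty$.

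**Part (b).** Here $L(N)\sim(a/\pi)\log\log N$. Whether or not $T$ is bounded, (S9) gives the required upper bound. In particular, $J:=J_N(1)=O(\log\log N)$.

For the lower bound, let $u$ attain $J$ and fix $0<a''<a'<a$. Since $\int e^{a'|\omega|}d\mu<\infty$, the function $u$ extends analytically to the strip $|\operatorname{Im}z|<a'/2$. With $Z=C(1+\sqrt J)$, we have $|u-1|\le Z$ on the strip and $|u-1|\le ZN^{-1/2}$ on $I$.

The map $\zeta=\tanh\{\pi z/(2a')\}$ takes the strip onto the unit disc and $I$ onto a compact slit. The harmonic measure of the slit at $\zeta$ is at least $c(1-|\zeta|)$. To see this, note that it is bounded below on a closed subdisc containing the slit, and compare it with $c\log(1/|\zeta|)$ outside that subdisc. For real $z=t$ we have $1-|\zeta|\ge e^{-\pi|t|/a'}$. The two-constants theorem therefore gives
$$|u(t)-1|\le Z\exp\{-c\,e^{-\pi|t|/a'}\log N\}.$$

This tends to zero uniformly on $|t|\le U:=(a''/\pi)\log\log N$. By Cauchy–Schwarz and the approximate identity property of the Fejér kernel,
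$$(1-o(1))\,4U^2\le\Bigl(\int_{-U}^Uu\Bigr)^2\le J\int\frac{4\sin^2(U\omega)}{\omega^2}\,d\mu=(1+o(1))\,2UsJ .$$
Thus $T=sJ/2\ge(1-o(1))U$. Let $a''\uparrow a$.

**Parts (c) and (d).** Put $\theta=1/2$ in (c) and $\theta=0$ in (d), so that $M_j\le C^jj^{\theta j}$ for $j\ge1$. Define
$$K_m=\sup_{\deg p<m}\frac{|p(0)|^2}{\int|p|^2d\mu},\qquad m_N=\frac{\log N}{2(1-\theta)\log\log N}.$$
Fix $\varepsilon\in(0,1)$, and let $m=\lceil(1+\varepsilon)m_N\rceil$ and $l=\lfloor(1-\varepsilon)m_N\rfloor$. Then
$$C^m=N^{o(1)},\qquad m^{(1-\theta)m}=N^{(1+\varepsilon)/2+o(1)},\qquad l^{(1-\theta)l}=N^{(1-\varepsilon)/2+o(1)} .$$
We show that
$$(1-o(1))K_l\le J_N(1)\le(1+o(1))K_m.\tag{S10}$$

For $u\in\mathbb H$, let $u_m$ be its Taylor polynomial at zero of degree less than $m$. For $j\le r$, the $j$th derivative of $u-u_m$ is bounded on $I$ by $M_m\|u\|W^{m-j}/(m-j)!$. Hence
$$\|u-u_m\|_r\le N^{-(1+\varepsilon)/2+o(1)}\|u\|.\tag{S11}$$

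For the upper bound in (S10), let $\varphi$ represent evaluation at zero on the polynomials of degree less than $m$ in $L^2(\mu)$. Then $u(t)=\int e^{i\omega t}\varphi\,d\mu$ has $u_m=1$ and $\|u\|^2=K_m$. Use it as a competitor and apply (S11).

For the lower bound, let $u$ attain $J=J_N(1)$. By (S11), $|u_m-1|\le C\sqrt{J/N}$ on $I$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $m$ are at most $C^m$ times its $L^2$ norm on a fixed interval. Consequently
$$|(u-1)^{(j)}(0)|\le j!\,\sqrt J\,N^{-1/2+o(1)},\qquad j<m .$$

Let $p(\omega)=\sum_{j<l}p_j\omega^j$ satisfy $\int|p|^2d\mu=1$. For both kernels, $S\ge C^{-l}$ on $|\omega|\le cl^\theta$. The same coefficient bound, applied to $p(cl^\theta x)$, gives $|p_j|\le C^ll^{-\theta j}$. Since $j!\,l^{-\theta j}\le l^{(1-\theta)l}$ for $j<l$,
$$|p(-iD)u(0)-p(0)|\le\sqrt J\,N^{-\varepsilon/2+o(1)} .$$
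The spectral representation of $u$ also gives $|p(-iD)u(0)|\le\|u\|\le\sqrt J$. Hence $|p(0)|^2\le(1+o(1))J$, uniformly in $p$. This proves (S10).

It remains to evaluate $K_m$. Let $c_j=\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$. In (c), the values of the Hermite polynomials at zero give
$$K_m=\alpha^{-2}\sum_{2j<m}c_j\sim\alpha^{-2}\sqrt{2m/\pi},\qquad s=\alpha^2\rho\sqrt{2\pi}.$$
In (d), the values of the Legendre polynomials give
$$K_m=\alpha^{-2}\sum_{2j<m}(4j+1)c_j^2\sim\frac{2m}{\pi\alpha^2},\qquad s=\frac{\pi\alpha^2}b .$$
Insert these in (S10), use $T=sJ_N(1)/2$, and let $\varepsilon\downarrow0$. We obtain $T\sim\rho\sqrt{m_N}$ in (c) and $T\sim m_N/b$ in (d). ∎

### S.5 Proof of Theorem 3

Let $\mu^\circ(d\omega)=s_0\mathbf 1_{[-b,b]}(\omega)\,d\omega/(2\pi)$, with reproducing kernel Hilbert space $\mathbb H^\circ$. Since $\mu^\circ\le\mu$, the map $\varphi\mapsto\varphi\,d\mu^\circ/d\mu$ embeds $\mathbb H^\circ$ in $\mathbb H$ without increasing norms. By Lemma S1, for each design the posterior precision under $\mu$ is at most that under $\mu^\circ$. It therefore suffices to treat $\mu=\mu^\circ$, which is a sinc kernel.

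Fix an integer $j\ge1$, and let $w=u^{(r)}$ with $u\in\mathbb H^\circ$. On any subinterval of $I$ of length $\delta$, the function $w$ is within $\delta^jM_{r+j}\|u\|$ of a polynomial of degree less than $j$. Equivalence of norms on such polynomials gives
$$\sup_Iw^2\le C_j\Bigl(\delta^{-1}\int_Iw^2+\delta^{2j}\|u\|^2\Bigr).$$
Take $\delta=n^{-1/j}$. For large $n$ and every design,
$$\sigma^{-2}\sum_iw(x_i)^2\le C_jn^{1+1/j}\int_Iw^2+C_jn^{-1}\|u\|^2 .$$

Lemma S1, the first assertion of Lemma S2, and Proposition S4 now yield
$$\Sigma_n^{-1}\preceq(1+o(1))\,s_0^{-1}\,V\bigl(T(C_jn^{1+1/j})\bigr)^{-1},$$
uniformly over designs. Write $T_n^*=\log n/(2b\log\log n)$. By Theorem 2(d), $T(C_jn^{1+1/j})\sim(1+1/j)T_n^*$.

By scaling, the eigenvalues of $V(T)V(cT)^{-1}$ do not depend on $T$, and they tend to one as $c\to1$. Since $j$ is arbitrary,
$$\limsup_{n\to\infty}\ \sup_{\text{designs}}\ \sup_{k\ne0}\ \frac{s_0\,k^\top\Sigma_n^{-1}k}{k^\top V(T_n^*)^{-1}k}\le1 .$$
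This is the stated bound. Its attainment under $\mu^\circ$ with regular designs follows from Theorem 1(ii) and Theorem 2(d). ∎
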